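# Sharp error bounds for Dirac–Frenkel dynamics with inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error bounds for Dirac–Frenkel dynamics with inertia contain a relaxation defect, which is produced by the inertia itself and for which no estimate has been available. We estimate this defect independently of the singular values of the Jacobian, and obtain a priori bounds in continuous and discrete time. With step size $h$ and memory parameter $\beta$, the inertial scheme obeys an error bound of the same form as the Tikhonov-regularized Euler method, with $h$ replaced by $h/(1-\beta)$. No step-size restriction or temporal coherence is assumed. A construction with five parameters shows that the bound is sharp, and that inertia can destroy convergence in the worst case. If the vector field has a Lipschitz lift to parameter space, we prove a better bound that also covers sketching. One sample per time step then suffices for convergence, which is false without inertia.

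## 1 Introduction

Consider an evolution problem and a parametrized approximation,
$$\dot u(t)=F(u(t)),\qquad \hat u(t)=\Phi(\theta(t)),$$
where $\Phi$ maps a finite-dimensional Hilbert space $\Theta$ into a real Hilbert space $H$. Write $J=D\Phi$ and $f=F\circ\Phi$. The Dirac–Frenkel principle obtains $\dot\theta$ by fitting $J(\theta)\dot\theta$ to $f(\theta)$ in the least-squares sense [1, 2]. For neural networks and mixtures, $J$ has arbitrarily small singular values, so useful error bounds must not depend on them.

Feischl, Lasser, Lubich and Nick [3] prove such bounds for Tikhonov regularization with parameter $\varepsilon$. Their a posteriori bounds involve the projection defect $\delta_\varepsilon$, which measures how well the regularized least-squares problem can be solved. They also give an a priori bound. Residual-based time stepping is analyzed in [4] and randomized time stepping in [5]. These methods keep no memory of earlier velocities.

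In optimization, least-squares steps anchored at the previous update were introduced as SPRING [6] and analyzed in [7, 8]. Wang and Liu [8] prove stationarity results for memory parameter $\beta<1$. For $\beta=1$ they show that the iterates can diverge along kernel directions over an infinite horizon. In variational quantum dynamics, pooling samples over time has been proposed to remove the bias of small batches [9].

The closest work is that of Raviola and Peherstorfer [10], who introduce Dirac–Frenkel dynamics with inertia (DFI) with mass $\tau^2$. In continuous time they bound the error by $\delta_\varepsilon$ and a relaxation defect $\rho_\varepsilon$ [10, Theorem 3.1]. In discrete time they bound it by $h$ and an augmented defect $\Delta_k$, provided that $h\Delta_k\lesssim\varepsilon^2$ [10, Proposition 6]. Neither $\rho_\varepsilon$ nor $\Delta_k$ is estimated there, and the authors point out that convergence does not follow. Their first-order rate rests on assuming that the computed residuals are $O(h)$ and that the computed velocities are bounded and vary slowly.

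This paper supplies the missing estimates. For a start from rest with exact initial data, Theorem 4.2 gives
$$\|\hat u_n-u(t_n)\|\le C\Big(\bar\delta+\varepsilon+\frac{h}{1-\beta}\Big(1+\frac{\bar\delta^2}{\varepsilon^2}\Big)\Big),\qquad \frac h{1-\beta}=h+\frac{\tau^2}{\varepsilon^2},\tag{1}$$
for all $h,\tau,\varepsilon>0$, where $\bar\delta$ bounds the projection defect alone. The main tool is a Lyapunov function that adds the *unsquared* defect to the kinetic energy. Theorem 5.1 shows that (1) is sharp when $\bar\delta=O(\varepsilon)$. Theorem 6.2 gives a condition on the problem under which $\tau^2/\varepsilon^2$ can be replaced by $\tau$. It also quantifies the robustness under sketching that was observed numerically in [10].

## 2 Preliminaries and problem formulation

We recall DFI from [10], state our assumptions, and identify the quantities to be estimated. Subscripts on norms are omitted when the space is clear.

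### 2.1 DFI and its Euler discretization

Define the residual and the total defect by
$$r(\theta,v)=J(\theta)v-f(\theta),\qquad \mathcal D_\theta(v)=\big(\|r(\theta,v)\|^2+\varepsilon^2\|v\|^2\big)^{1/2}.$$
For $\varepsilon>0$, the minimizer of $\mathcal D_\theta$ is the Tikhonov velocity $\bar v_\varepsilon(\theta)$, and the minimum is $\delta_\varepsilon(\theta)$. In particular, $\|\bar v_\varepsilon\|\le\delta_\varepsilon/\varepsilon$. The gradient of $\frac12\mathcal D_\theta^2$ is $g_\theta(v)=J(\theta)^*r(\theta,v)+\varepsilon^2v$. The Cauchy–Schwarz inequality in $H\times\Theta$ gives
$$\langle g_\theta(v),v-w\rangle\ge\mathcal D_\theta(v)^2-\mathcal D_\theta(v)\mathcal D_\theta(w).\tag{2}$$

Given $(\theta_0,v_0)$, the DFI system and its semi-implicit Euler discretization are
$$\dot\theta=v,\qquad\tau^2\dot v=-g_\theta(v),\tag{3}$$
$$\theta_{k+1}=\theta_k+h_kv_{k+1},\qquad\tau^2(v_{k+1}-v_k)=-h_k\,g_{\theta_k}(v_{k+1}).\tag{4}$$
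We write $t_{k+1}=t_k+h_k$, $\hat u_k=\Phi(\theta_k)$, $J_k=J(\theta_k)$, $f_k=f(\theta_k)$ and $e_k=\hat u_k-u(t_k)$. Set
$$\mu=\frac{\tau^2}{\varepsilon^2},\qquad\eta_k^2=\varepsilon^2+\frac{\tau^2}{h_k},\qquad\beta_k=\frac{\tau^2}{\tau^2+\varepsilon^2h_k}.$$
We call $\mu$ the *memory time*, with $\mu=\infty$ if $\varepsilon=0$. The velocity $v_{k+1}$ is the minimizer of
$$\|J_kw-f_k\|^2+\eta_k^2\|w-\beta_kv_k\|^2.\tag{5}$$
The case $\tau=0$ is the Tikhonov-regularized Euler method. For uniform steps we write $h,\eta,\beta$.

### 2.2 Assumptions

Let $u\in C^1([0,T];H)$ be the exact solution.

**Assumption 2.1.** The parameter trajectory lies in a convex set $U\subset\Theta$, and the following hold.

1. There is $\ell\ge0$ such that $\langle y-z,F(y)-F(z)\rangle\le\ell\|y-z\|^2$ on the domain of $F$, which contains $\Phi(U)$ and the exact solution.
2. The maps $J$ and $f$ are Lipschitz on $U$ with constants $L_J$ and $L_f$. We fix $K>0$ with $K\ge L_J+L_f$.

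Under the standing hypotheses of [10], namely $\Phi\in C^2$ and $F$ locally Lipschitz, the second condition holds on every bounded $U$. It replaces the bounds on $D^2\Phi$ and on second time derivatives of the exact flow in [10, Assumption 5.1].

If $\theta$ and $\theta+hv$ lie in $U$, then
$$\|r(\theta+hv,v)-r(\theta,v)\|\le hK(1+\|v\|^2).\tag{6}$$
For a $C^1$ curve $\theta(\cdot)$ in $U$, the error $e=\Phi(\theta)-u$ satisfies $\frac12\frac{d}{dt}\|e\|^2\le\ell\|e\|^2+\|e\|\,\|r(\theta,\dot\theta)\|$. As in [3, 10], Gronwall's lemma yields
$$\|e(t)\|\le e^{\ell(t-t')}\Big(\|e(t')\|+\int_{t'}^t\|r(\theta,\dot\theta)\|\Big),\qquad t'\le t.\tag{7}$$
On a straight segment, (6) and (7) give
$$\|\Phi(\theta+hv)-u(t+h)\|\le e^{\ell h}\Big(\|\Phi(\theta)-u(t)\|+h\|r(\theta,v)\|+\tfrac K2h^2(1+\|v\|^2)\Big).\tag{8}$$

### 2.3 The defects to be estimated

The bounds of [10] are expressed through
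$$D(t)^2:=\mathcal D_{\theta(t)}(v(t))^2=\delta_\varepsilon(t)^2+\rho_\varepsilon(t)^2,\qquad\Delta_k^2:=\mathcal D_{\theta_k}(v_{k+1})^2+\frac{\tau^2}{h_k}\|v_{k+1}-v_k\|^2.$$
Both depend on the inertial velocity. For $\varepsilon>0$ we bound them by a function of $\theta$ alone,
$$\omega(\theta):=\min_{w\in\Theta}\big\{2\mathcal D_\theta(w)+K\mu\|w\|^2\big\}\le2\delta_\varepsilon(\theta)+K\mu\|\bar v_\varepsilon(\theta)\|^2,\tag{9}$$
and by a number determined by the initial data,
$$I:=\tau\|v_0\|+\varepsilon\big(T+\mathcal D_{\theta_0}(v_0)/K\big)^{1/2}.$$

## 3 Error analysis of DFI in continuous time

In this section $\tau,\varepsilon>0$, Assumption 2.1 holds, and $(\theta,v)$ solves (3) on $[0,T]$.

### 3.1 A Lyapunov inequality

**Lemma 3.1 (Lyapunov inequality).** For almost every $t$,
$$\frac d{dt}\Big(\tau^2\|v\|^2+\frac{\varepsilon^2}KD\Big)+D^2\le\omega(\theta)D+\varepsilon^2.$$

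*Proof.* The functions $r(t)=r(\theta(t),v(t))$ and $D(t)$ are Lipschitz, hence differentiable almost everywhere. At an interior point of differentiability,
$$\|\dot r-J\dot v\|\le A:=K(1+\|v\|^2).$$
Therefore $D\dot D\le\langle g_\theta(v),\dot v\rangle+DA$, and (3) gives
$$\tau^2\|\dot v\|^2\le D(A-\dot D).\tag{10}$$
We have $A-\dot D\ge0$. This follows from (10) if $D>0$, and from $\dot D=0$ if $D=0$.

Let $w\in\Theta$. By (2), (10) and Young's inequality,
$$\begin{aligned}\tau^2\frac d{dt}\|v\|^2&=-2\langle g_\theta(v),v-w\rangle+2\tau^2\langle\dot v,w\rangle\\&\le-2D^2+2D\,\mathcal D_\theta(w)+2\tau\|w\|\sqrt{D(A-\dot D)}\\&\le-2D^2+\big(2\mathcal D_\theta(w)+K\mu\|w\|^2\big)D+\frac{\varepsilon^2}K(A-\dot D).\end{aligned}$$
Now use $\varepsilon^2A/K\le\varepsilon^2+D^2$ and minimize over $w$. ∎

### 3.2 Error bounds

**Theorem 3.2 (Error bound without relaxation defect).** For every $t\le T$,
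$$\big\|(\delta_\varepsilon^2+\rho_\varepsilon^2)^{1/2}\big\|_{L^2(0,t)}\le\|\omega(\theta)\|_{L^2(0,t)}+I,$$
and
$$\|\hat u(t)-u(t)\|\le e^{\ell t}\Big(\|\hat u(0)-u(0)\|+\sqrt t\,\big(\|\omega(\theta)\|_{L^2(0,t)}+I\big)\Big).$$

*Proof.* Let $X=\|D\|_{L^2(0,t)}$. Integrating Lemma 3.1 gives $X^2\le\|\omega(\theta)\|_{L^2(0,t)}X+I^2$, which implies the first bound. The second follows from (7), since $\|r\|\le D$. ∎

We can now extend the a priori estimate [3, Proposition 3.2] to positive mass. Following [3], fix $R>0$ and measure the approximability of the exact solution by
$$\bar\delta_R(t)^2=\sup_{\theta\in U,\ \|\Phi(\theta)-u(t)\|\le R}\ \min_w\big(\|J(\theta)w-\dot u(t)\|^2+\varepsilon^2\|w\|^2\big).$$

**Corollary 3.3 (A priori bound).** Let $F$ be Lipschitz with constant $L_F$. There is $C=C(T,\ell,L_F)\ge1$ such that
$$\max_{t\le T}\|\hat u(t)-u(t)\|\le C\Big(\|\hat u(0)-u(0)\|+I+\big\|\bar\delta_R+K\mu\,\bar\delta_R^2/\varepsilon^2\big\|_{L^2(0,T)}\Big),$$
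provided the right-hand side is less than $R$.

*Proof.* As long as $\|e(t)\|\le R$, insert into (9) the minimizer $w$ from the definition of $\bar\delta_R$ at $\theta=\theta(t)$. This gives
$$\omega(\theta)\le2\bar\delta_R+K\mu\bar\delta_R^2/\varepsilon^2+2L_F\|e\|.$$
Substitute this into Theorem 3.2, square, and apply Gronwall's lemma. The claimed bound follows up to the first time at which $\|e\|=R$. By continuity there is no such time. ∎

## 4 Error analysis of Euler-discretized DFI

We keep $\tau,\varepsilon>0$ and Assumption 2.1. The Lyapunov inequality holds for (4) with the same constants, whatever the step sizes.

### 4.1 One-step bounds

**Lemma 4.1 (Discrete Lyapunov inequality and velocity bound).** Let $P_k=\mathcal D_{\theta_k}(v_k)$, $\mathcal L_k=\tau^2\|v_k\|^2+\varepsilon^2P_k/K$ and $W_k=\|\bar v_\varepsilon(\theta_k)\|$. Then
$$\mathcal L_{k+1}-\mathcal L_k+h_k\Delta_k^2\le h_k\big(\omega(\theta_k)\Delta_k+\varepsilon^2\big),\tag{11}$$
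$$\|v_{k+1}\|^2\le\beta_k\|v_k\|^2+W_k^2.\tag{12}$$

*Proof.* Put $m=\tau^2/h_k$, $d=\|v_{k+1}-v_k\|$ and $D_k=\mathcal D_{\theta_k}(v_{k+1})$. Then $D_k^2=\Delta_k^2-md^2$.

The quadratic $w\mapsto\mathcal D_{\theta_k}(w)^2+m\|w-v_k\|^2$ attains its minimum $\Delta_k^2$ at $v_{k+1}$, and its Hessian is at least $2m$. Evaluating it at $v_k$ gives $P_k^2\ge\Delta_k^2+md^2$. Since $\sqrt{1+x}-\sqrt{1-x}\ge x$ on $[0,1]$, we obtain $P_k\ge D_k$ and
$$md^2\le\Delta_k(P_k-D_k).\tag{13}$$

Take the inner product of the velocity equation in (4) with $2(v_{k+1}-w)$ and use (2). This gives
$$\tau^2\big(\|v_{k+1}\|^2-\|v_k\|^2\big)+h_k(\Delta_k^2+D_k^2)\le2h_k\Delta_k\mathcal D_{\theta_k}(w)+2\tau^2\|w\|d.$$
By (13) and Young's inequality,
$$2\tau^2\|w\|d\le2\tau\|w\|\sqrt{h_k\Delta_k(P_k-D_k)}\le h_kK\mu\|w\|^2\Delta_k+\frac{\varepsilon^2}K(P_k-D_k).$$
By (6), $P_{k+1}\le D_k+h_kK(1+\|v_{k+1}\|^2)$, and so
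$$\frac{\varepsilon^2}K(P_k-D_k)\le\frac{\varepsilon^2}K(P_k-P_{k+1})+h_k(\varepsilon^2+D_k^2).$$
Combining the last three displays and minimizing over $w$ proves (11).

For (12), write the update as
$$v_{k+1}=Rv_k+(\mathrm{Id}-R)\bar v_\varepsilon(\theta_k),\qquad R=m\big(J_k^*J_k+(\varepsilon^2+m)\mathrm{Id}\big)^{-1}.$$
The operator $R$ is self-adjoint with spectrum in $[0,\beta_k]$. In an orthonormal eigenbasis, each coordinate of $v_{k+1}$ is a convex combination of the coordinates of $v_k$ and $\bar v_\varepsilon(\theta_k)$. The weight on $v_k$ is at most $\beta_k$. Convexity of the square gives (12). ∎

### 4.2 Global error

For a scalar sequence write $\|x\|_n^2=\sum_{k<n}h_kx_k^2$. Let $\omega_k=\omega(\theta_k)$, $\bar h=\max h_k$ and $q=\bar h/\min h_k$.

**Theorem 4.2 (Global error bound).** For arbitrary step sizes and $t_n\le T$,
$$\|\Delta\|_n\le\|\omega\|_n+I,$$
and
$$\|e_n\|\le e^{\ell t_n}\Big[\|e_0\|+\sqrt{t_n}\big(\|\omega\|_n+I\big)+\frac K2\Big(\bar ht_n+\bar h\mu\|v_0\|^2+(\bar h+q\mu)\|W\|_n^2\Big)\Big].$$
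In particular, for uniform steps, $v_0=0$ and $e_0=0$, estimate (1) holds with $\bar\delta=\max_{k<n}\delta_\varepsilon(\theta_k)$ and $C=C(T,\ell,K,\|f_0\|)$.

*Proof.* Summing (11) gives $\|\Delta\|_n^2\le\|\omega\|_n\|\Delta\|_n+I^2$, and hence the first bound.

Next, $\beta_k=\mu/(\mu+h_k)$. Multiply (12) by $\mu+h_k$ and sum to obtain
$$\sum_{k<n}h_k\|v_{k+1}\|^2\le\mu\|v_0\|^2+\sum_{k<n}(\mu+h_k)W_k^2.$$
Thus $\sum_{k<n}h_k^2\|v_{k+1}\|^2\le\bar h\mu\|v_0\|^2+(\bar h+q\mu)\|W\|_n^2$. The error bound follows by iterating (8) and using $\|r(\theta_k,v_{k+1})\|\le\Delta_k$. Finally, (9) and $W_k\le\bar\delta/\varepsilon$ give (1). ∎

Estimate (1) becomes an a priori bound when $\bar\delta$ is replaced by $\sup_U\delta_\varepsilon$. The bound at step $n$ uses $\delta_\varepsilon(\theta_k)$ only for $k<n$. By induction, the supremum may therefore be restricted to those $\theta$ for which $\Phi(\theta)$ is within distance $R$ of the exact trajectory, provided the resulting bound is at most $R$.

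## 5 Sharpness of the bounds

We now determine the worst-case error for problems whose projection defect is $O(\varepsilon)$ everywhere.

### 5.1 The worst-case error

Let $T=1$. Let $\mathcal P_K$ be the class of problems $(F,\Phi,\theta_0)$ that satisfy Assumption 2.1 with $U=\Theta$ and $\ell\le K$, have $u(0)=\Phi(\theta_0)$ and $\|f(\theta_0)\|\le K$, and satisfy
$$\text{for every }\theta\in\Theta\text{ there is }w\text{ with }J(\theta)w=f(\theta)\text{ and }\|w\|\le K.\tag{14}$$
Let $E_K(\varepsilon,\tau,h)$ be the supremum over $\mathcal P_K$ of the error at time $1$ of (4), with $v_0=0$ and $h=1/N$. The value $h=0$ refers to (3).

**Theorem 5.1 (Worst-case error).** There are absolute constants $c,K_0>0$ such that, for $K\ge K_0$, $0\le\varepsilon\le1$, $0<\tau\le1$ and $h\in\{0,1,\frac12,\frac13,\dots\}$,
$$c\min\Big\{1,\ \varepsilon+h+\frac{\tau^2}{\varepsilon^2}\Big\}\le E_K(\varepsilon,\tau,h)\le C_K\Big(\varepsilon+h+\frac{\tau^2}{\varepsilon^2}\Big).$$
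The lower bound already holds for smooth problems with $\dim H\le2$ and $\dim\Theta\le5$.

Condition (14) gives $\delta_\varepsilon\le K\varepsilon$, so the upper bound follows from Theorems 3.2 and 4.2. The next two subsections prove the lower bound.

### 5.2 Linear examples and extension results

Let $a_k$ denote the iterates of (4) for $\Phi(a)=a$ and $F\equiv1$ on $\mathbb R$, started from rest at $0$. They will serve as a clock. By induction their velocities lie in $[0,1]$. Summing the velocity equation therefore gives
$$0\le a_{k+1}-a_k\le h,\qquad\frac{t_k-\tau^2}{1+\varepsilon^2}\le a_k\le t_k.\tag{15}$$

**Lemma 5.2 (Linear parametrizations).** For $h=1/N$, the class $\mathcal P_2$ contains a problem with error at least $\frac12\sqrt{\varepsilon^2+\tau^2}$ and a problem with error at least $h/2$. In both, $\|J\|\le2$ and the vector $w$ in (14) is a $1$-Lipschitz function of $\theta$.

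*Proof.* Take $\theta_0=0$. For the first problem, let $\sigma=\sqrt{\varepsilon^2+\tau^2}$, $\Phi(\theta)=\sigma\theta$ and $F\equiv\sigma$ on $\mathbb R$. The velocities are nondecreasing, so $v_N\ge\theta_N$. Summing (4) gives
$$\sigma^2(1-\theta_N)=\tau^2v_N+\varepsilon^2\theta_N\ge\sigma^2\theta_N.$$
Hence the error $\sigma(1-\theta_N)$ is at least $\sigma/2$.

For the second problem, let $\Phi$ be the identity on $\mathbb R^2$ and $F(u)=(1,\chi(u_1))$. Here $\chi$ is smooth and $1$-Lipschitz, $|\chi|\le3/2$, and $\chi(a)=a$ on $[0,1]$. The first component of $\theta_k$ is $a_k$. The second component has nonnegative velocities, so summing (4) bounds its final value by $\sum_{k<N}ha_k\le(1-h)/2$. The exact value is $1/2$. ∎

We use two classical results. Their constants depend only on the dimension.

**Whitney–Glaeser extension** ([11]; see also [12, Chapter VI]). Suppose finitely many points $x_k\in\mathbb R^n$, numbers $\psi_k$ and vectors $G_k$ satisfy, for all $i,k$,
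$$|G_i-G_k|\le M|x_i-x_k|,\qquad|\psi_i-\psi_k-G_k\cdot(x_i-x_k)|\le M|x_i-x_k|^2.$$
Then there is $\psi\in C^1(\mathbb R^n)$ with $\psi(x_k)=\psi_k$, $\nabla\psi(x_k)=G_k$ and $\operatorname{Lip}(\nabla\psi)\le CM$.

**Regularized distance** ([12, Chapter VI, Theorem 2]). Let $d$ be the distance to a nonempty closed set $Z\subset\mathbb R^n$. There is a function $\Lambda$, smooth outside $Z$, with $cd\le\Lambda\le Cd$, and with $|\nabla\Lambda|\le C$ and $|\nabla^2\Lambda|\le C/d$ outside $Z$.

### 5.3 Proof of the lower bound

The construction accelerates the parameters along a thin helix. The Jacobian keeps turning so that it stays almost orthogonal to the velocity, and the least-squares correction adds kinetic energy instead of removing it. All constants $C$ in this subsection are absolute.

Let $h>0$ and $\mu_*=\min\{\mu,1\}$. By Lemma 5.2 we may assume $\varepsilon,\tau,h\le\mu_*/100$, and it suffices to produce an error of at least $c\mu_*$. Considering $\mu\le1$ and $\mu>1$ separately shows that $\tau^2\le\mu_*^3/10^4$.

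**Step 1: scales.** Put $\kappa=1/12$ and $\lambda(\sigma)=\sigma^2/(\sigma^2+\eta^2)$. The function $\sigma\lambda(\sigma)$ is increasing on $(0,\infty)$, with derivative at most $3\lambda(\sigma)$. Define $\sigma_0$ by $\sigma_0\lambda(\sigma_0)=h$. Then $\sigma_0\ge h$. Also $\sigma_0\le\kappa\mu_*$, because
$$(\kappa\mu_*)^3\ge h(\kappa\mu_*)^2+h\varepsilon^2+\tau^2.$$
Set
$$\varsigma(a)=\max\{\sigma_0,\kappa\min\{a,\mu_*\}\},\qquad\sigma_k=\varsigma(a_k),\qquad\lambda_k=\lambda(\sigma_k),\qquad Y_k=\frac{\sigma_k\lambda_k}h.$$
From (15) and $1-\beta\le h/\mu_*$ we get
$$0\le\sigma_{k+1}-\sigma_k\le\kappa h,\qquad(1-\beta)\sigma_k\le\kappa h,\qquad(1-\beta)Y_k\le\kappa\lambda_k.\tag{16}$$
Since $\sigma_k\ge h$, it follows that $\beta\ge1/2$ and $\lambda_{k+1}\le(1+\kappa)^2\lambda_k$. Hence
$$1=Y_0\le Y_k\le Y_{k+1}\le Y_k+3\kappa(1+\kappa)^2\lambda_k\le Y_k+\lambda_k/3.\tag{17}$$

**Step 2: speeds.** Starting from $V_0=0$, define
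$$B_k=\beta V_k,\qquad\vartheta_k=\arctan\big((B_k-1)_+\big),\qquad c_k=B_k\cos\vartheta_k,\qquad\zeta_k=\lambda_k(2-c_k).$$
An elementary calculation gives $\min\{B_k,1\}\le c_k\le\sqrt2$, so $\lambda_k/2\le\zeta_k\le2\lambda_k$. Define $V_{k+1}>0$ and $\gamma_k\in[0,\pi/2)$ by
$$V_{k+1}e^{\mathrm i\gamma_k}=B_k+\zeta_ke^{\mathrm i\vartheta_k}.\tag{18}$$
Let $k_0$ be the first index with $V_{k_0}\ge1$. We claim that
$$t_{k_0}\le\tfrac14,\qquad\sigma_k=\sigma_0\ \text{ for }k\le k_0,\qquad V_k^2\ge Y_k\ \text{ for }k\ge k_0.\tag{19}$$

For $k<k_0$ we have $\vartheta_k=0$ and $\zeta_k\ge\lambda_k$. By (16) and $Y_k\ge1$,
$$V_{k+1}\ge V_k-(1-\beta)+\lambda_k\ge V_k+\lambda_0/2.$$
Thus $t_{k_0}\le2h/\lambda_0+h\le3\sigma_0\le1/4$. For $k\le k_0$ it follows that $\kappa a_k\le\sigma_0$, so $\sigma_k=\sigma_0$ and $Y_k=1$. In particular, $V_{k_0}^2\ge Y_{k_0}$.

If $V_k^2\ge Y_k$, then $c_k\ge1/2$, and (16)–(18) give
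$$V_{k+1}^2\ge\beta^2V_k^2+2\zeta_kc_k\ge Y_k-2\kappa\lambda_k+\lambda_k/2=Y_k+\lambda_k/3\ge Y_{k+1}.$$
This proves (19).

**Step 3: the helix.** Consider the orthonormal frame
$$\mathbf e(\varphi)=\tfrac1{\sqrt2}(\cos\varphi,\sin\varphi,1),\quad\mathbf t(\varphi)=(-\sin\varphi,\cos\varphi,0),\quad\mathbf m(\varphi)=\tfrac1{\sqrt2}(\cos\varphi,\sin\varphi,-1).$$
Let $\mathbf b(\varphi,\alpha)=\sqrt2\cos(\alpha/2)\,\mathbf t(\varphi)-\sin(\alpha/2)\,\mathbf m(\varphi)$. Then $|\mathbf b|\ge1$ and
$$\mathbf e(\varphi+\alpha)=\cos^2(\alpha/2)\,\mathbf e(\varphi)+\sin(\alpha/2)\,\mathbf b(\varphi,\alpha).$$
Define $\alpha_k\in[0,\pi)$ by $\cos^2(\alpha_k/2)=\cos\gamma_k$. Then $\sin(\alpha_k/2)=\sqrt2\sin(\gamma_k/2)$, so $\alpha_k\le C\gamma_k$.

Let $\varphi_0=0$ and $\varphi_{k+1}=\varphi_k+\alpha_k$, and let $\mathbf b_k$ be the unit vector along $\mathbf b(\varphi_k,\alpha_k)$. Then $\mathbf e(\varphi_{k+1})=\cos\gamma_k\,\mathbf e(\varphi_k)+\sin\gamma_k\,\mathbf b_k$. Define
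$$\mathbf v_k=V_k\mathbf e(\varphi_k),\qquad\mathbf n_k=\cos\vartheta_k\,\mathbf e(\varphi_k)+\sin\vartheta_k\,\mathbf b_k,\qquad G_k=\sigma_k\mathbf n_k.$$
We have $|\mathbf n_k|=1$ and $\beta\mathbf v_k\cdot\mathbf n_k=c_k$. Thus (18) becomes
$$\mathbf v_{k+1}=\beta\mathbf v_k+\zeta_k\mathbf n_k=\beta\mathbf v_k+\frac{2\sigma_k-\beta G_k\cdot\mathbf v_k}{|G_k|^2+\eta^2}\,G_k.\tag{20}$$
This is the minimizer of (5) for the Jacobian $G_k^\top$ and the right-hand side $2\sigma_k$.

Let $x_0=0$ and $x_{k+1}=x_k+h\mathbf v_{k+1}$. We claim that
$$|G_{k+1}-G_k|\le ChV_{k+1}=C|x_{k+1}-x_k|.\tag{21}$$
If $k+1<k_0$, all angles involved vanish and $G_{k+1}=G_k$. Otherwise $V_{k+1}\ge1$. Since $V_{k+1}\ge B_k\ge V_k/2$, we then have $1+V_k\le3V_{k+1}$. The vector $\mathbf n_k$ is a Lipschitz function of $(\varphi_k,\alpha_k,\vartheta_k)$, so
$$|G_{k+1}-G_k|\le\kappa h+C\sigma_k\big(\alpha_k+\alpha_{k+1}+|\vartheta_{k+1}-\vartheta_k|\big).$$

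For any $j$, either $\gamma_j=0$ or $B_j>1$. In the second case $j\ge k_0$ and $\gamma_j\le\zeta_j/B_j\le4\lambda_j/V_j$, so $\sigma_j\alpha_j\le ChY_j/V_j$. By (19), in both cases $\sigma_j\alpha_j\le ChV_j$. This controls the terms with $\alpha_k$ and $\alpha_{k+1}$.

The derivative of $B\mapsto\arctan((B-1)_+)$ is at most $C/(1+B)$. Moreover, $\min\{B_k,B_{k+1}\}\ge V_k/4$ and $|V_{k+1}-V_k|\le(1-\beta)V_k+2\lambda_k$. Using (16) and $Y_k\le\max\{1,V_k^2\}$, we find
$$\sigma_k|\vartheta_{k+1}-\vartheta_k|\le Ch\,\frac{V_k+Y_k}{1+V_k}\le Ch(1+V_k).$$
This proves (21).

**Step 4: the parametrization.** Let $\psi_0=0$ and
$$\psi_{k+1}=\psi_k+G_k\cdot(x_{k+1}-x_k)-|x_{k+1}-x_k|^2.$$
The third component of $\mathbf v_k$ is $V_k/\sqrt2$. Hence for $i<k$ the length $A=\sum_{j=i}^{k-1}|x_{j+1}-x_j|$ is at most $\sqrt2|x_k-x_i|$. By (21), $|G_j-G_l|\le CA$ for $i\le j,l\le k$. Summing the increments of $\psi_j$ gives
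$$|\psi_k-\psi_i-G_l\cdot(x_k-x_i)|\le(C+1)A^2,\qquad l\in\{i,k\}.$$
The Whitney–Glaeser theorem therefore extends the data for $0\le k\le N$ to a function $\psi$ on $\mathbb R^3$ with $\operatorname{Lip}(\nabla\psi)\le C$.

To obtain (14) away from the trajectory, we add one more coordinate. Write $\theta=(a,x,y)\in\mathbb R\times\mathbb R^3\times\mathbb R$ and $\theta_k=(a_k,x_k,0)$. Let $d$ and $\Lambda$ be the distance and the regularized distance to $Z=\{\theta_0,\dots,\theta_N\}$, and let $C_1$ be the absolute bound on $|\nabla\Lambda|$. Define
$$\Psi(\theta)=\psi(x)+y\Lambda(\theta)+C_1y|y|,\qquad\Phi(\theta)=(a,\Psi(\theta)),\qquad F(u)=(1,2\varsigma(u_1)).$$
Since $|y|\le d$, the function $y\Lambda$ has gradient $O(d)$ and bounded Hessian outside the finite set $Z$. Consequently,
$$\operatorname{Lip}(\nabla\Psi)\le C,\qquad\Psi(\theta_k)=\psi_k,\qquad\nabla\Psi(\theta_k)=(0,G_k,0).$$
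Furthermore, $\partial_y\Psi=\Lambda+y\partial_y\Lambda+2C_1|y|\ge\Lambda\ge cd$.

Given $\theta$, let $\theta_k$ be a nearest point of $Z$. Then $\sigma_k\le|\nabla_x\Psi(\theta)|+Cd$ and $|2\varsigma(a)-\partial_a\Psi(\theta)|\le2\sigma_k+Cd$. Together with $d\le C\partial_y\Psi$, this gives
$$\sigma_0+|2\varsigma(a)-\partial_a\Psi(\theta)|\le C|\nabla_{x,y}\Psi(\theta)|.\tag{22}$$
Thus $J(\theta)w=f(\theta)$ has a solution $w=(1,w')$ with $|w'|\le C$. The maps $F$ and $f$ are $2\kappa$-Lipschitz and bounded by $2$. The problem therefore belongs to $\mathcal P_{K_0}$ for an absolute $K_0$.

**Step 5: the error.** At $\theta_k$, problem (5) separates into the variables $a$, $x$ and $y$. By (20) and induction, the points $\theta_k$ are exactly the DFI iterates started from rest at $\theta_0=0$.

Since $\varsigma$ is nondecreasing and $a_k\le t_k$, the exact solution satisfies $u_2(1)=\int_0^12\varsigma(t)\,dt\ge\sum_{k<N}2h\sigma_k$. Also,
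$$2\sigma_k-G_k\cdot\mathbf v_{k+1}=\sigma_k(2-c_k)(1-\lambda_k)\ge\tfrac12\sigma_k(1-\lambda_k).$$
For $k\ge k_0$, (17) and (19) give $hV_{k+1}^2\ge\sigma_k\lambda_k$. Therefore
$$u_2(1)-\psi_N\ge\sum_{k<N}h\big(2\sigma_k-G_k\cdot\mathbf v_{k+1}+hV_{k+1}^2\big)\ge\frac12\sum_{k=k_0}^{N-1}h\sigma_k.$$
If $t_k\ge1/2$, then $k\ge k_0$, and (15) gives $a_k\ge1/4$, so $\sigma_k\ge\kappa\mu_*/4$. These steps have total length at least $1/4$. The error is thus at least $\mu_*/384$.

**Step 6: smoothness and continuous time.** Mollify $\Psi$ and $\varsigma$ at a scale $\varrho$. The Lipschitz constants do not increase, and $\nabla\Psi$ and $\varsigma$ change uniformly by $O(\varrho)$. For $\varrho\ll\sigma_0$, (22) persists with a larger absolute constant. The exact solution and the finitely many iterates converge as $\varrho\to0$. Hence a smooth problem has error at least $\mu_*/400$.

Finally, fix $\varepsilon$ and $\tau$ and let $h\to0$. The problems constructed here and in Lemma 5.2 have common bounds on $L_J$, $L_f$, $\|J(\theta_0)\|$ and $\sup\|f\|$. Solutions of (3) satisfy $\tau^2\frac d{dt}\|v\|^2\le\frac12\|f\|^2$, so they remain in a common ball. On bounded sets the vector fields of (3) have common bounds and Lipschitz constants. The consistent one-step method (4) therefore converges to (3) uniformly over these problems. This transfers the lower bound to $h=0$ and completes the proof of Theorem 5.1. ∎

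### 5.4 Interpretation and discussion of the bounds

By (8), the Tikhonov-regularized Euler method has error $O(\varepsilon+h)$ on $\mathcal P_K$. The term $\tau^2/\varepsilon^2$ is therefore the worst-case cost of inertia. DFI converges uniformly on $\mathcal P_K$ if and only if $\varepsilon$, $h$ and $\tau/\varepsilon$ all tend to zero. In continuous time, the best uniform error for a given $\tau$ has order $\tau^{2/3}$ and is attained for $\varepsilon\asymp\tau^{2/3}$.

In the scaling $\varepsilon\asymp h$, $\tau\asymp h^\alpha$ of [10, Section 5.3], the worst-case error has order $h^{\min\{1,2\alpha-2\}}$ for $\alpha\ge1$. First order requires $\alpha\ge3/2$, which forces $\eta\asymp\varepsilon$. For the example $\alpha=1$ given there, the worst-case error does not tend to zero.

This is consistent with the conditional statement in [10]. It shows that the conditions imposed there on the computed velocities do not follow from small projection defects. Our examples depend on $(\varepsilon,\tau,h)$, so a fixed problem may converge faster.

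## 6 Lipschitz lifts and sketched DFI

Condition (14) places no restriction on how $w$ varies with $\theta$. We now show that a long memory is harmless if $w$ can be chosen Lipschitz, and that it then compensates for small sketches.

### 6.1 Setup

We use a uniform step $h$ and allow all $\varepsilon,\tau\ge0$ with $\eta>0$.

**Assumption 6.1 (Lipschitz lift).** Assumption 2.1 holds, $\|v_0\|\le K$, and $\|J\|\le K$ on $U$. There are $\delta\ge0$ and a $K$-Lipschitz map $w:U\to\Theta$ with
$$\|w(\theta)\|\le K,\qquad\|J(\theta)w(\theta)-f(\theta)\|\le\delta\qquad(\theta\in U).$$

The scheme does not need to know $w$. For example, for the heat equation and mixtures of normalized Gaussians, a constant $w$ that increases the covariances gives $\delta=0$.

In the sketched scheme of [10], the first term of (5) is replaced by $\|S_k(J_kw-f_k)\|^2$, where $S_k$ is a random linear map into a Euclidean space. Let $\mathbb E_k$ denote expectation given $S_0,\dots,S_{k-1}$. We assume that the iterates stay in $U$ almost surely, and that for all $g\in\operatorname{ran}J_k+\mathbb Rf_k$,
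$$\mathbb E_k\|S_kg\|^2=\|g\|^2,\qquad\mathbb E_k\|(S_kJ_k)^*S_kg-J_k^*g\|^2\le\frac{K^2}s\|g\|^2.\tag{23}$$
For $H=L^2(\pi)$ with $\pi$ a probability measure, take $S_kg=s^{-1/2}(g(X_i))_{i\le s}$ with independent $X_i\sim\pi$. Then (23) holds if $\|\nabla_\theta\Phi(\theta)(x)\|\le K$, by the formula for the variance of a sample mean.

### 6.2 Global error

**Theorem 6.2 (A priori bound for any sketch size).** Let Assumption 6.1 hold and put $\Gamma=1+\delta/\sqrt{\varepsilon^2+\tau^2}$. Let $\nu=0$ for the unsketched scheme, and $\nu=1/s+h$ for sketches satisfying (23). For $t_n\le T$,
$$\mathbb E\|e_n\|\le C\Big(\|e_0\|+\delta+\varepsilon+\tau+\Gamma^2h+\Gamma\sqrt{\nu\,(1-\beta+h)}\Big),$$
where $C$ depends only on $T$, $\ell$ and $K$.

The first step of the proof adapts the comparator argument used for adaptive filters and in online learning [13, 14]. Here the comparator moves with the iterates.

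*Proof.* Write $r_k=r(\theta_k,v_{k+1})$, $w_k=w(\theta_k)$ and $z_k=v_{k+1}-\beta v_k$. In the unsketched case let $S_k$ be the identity. Define $\Delta_k$ with the sketched residual. Completing the square gives
$$\Delta_k^2=\|S_kr_k\|^2+\varepsilon^2\|v_{k+1}\|^2+\frac{\tau^2}h\|v_{k+1}-v_k\|^2\ge\|S_kr_k\|^2+\eta^2\|z_k\|^2.\tag{24}$$

**Step 1: energy estimate.** Minimality of $v_{k+1}$ and strong convexity give
$$h\Delta_k^2+\tau^2\|v_{k+1}-w_k\|^2\le\tau^2\|v_k-w_k\|^2+h\|S_kr(\theta_k,w_k)\|^2+h\varepsilon^2K^2.$$
With $x=\|v_{k+1}-w_k\|$, we have $\|v_{k+1}-w_{k+1}\|\le x+Kh(x+K)$. Hence
$$\|v_{k+1}-w_{k+1}\|^2+K^2\le(1+\sqrt2Kh)^2(x^2+K^2).$$
Thus $Z_k=\tau^2\,\mathbb E(\|v_k-w_k\|^2+K^2)$ satisfies
$$e^{-3Kh}Z_{k+1}+h\,\mathbb E\Delta_k^2\le Z_k+h(\delta^2+\varepsilon^2K^2).$$
Multiplying by $e^{-3Kt_k}$ and summing yields
$$\max_{k\le n}Z_k+Q^2\le C\Gamma^2(\varepsilon^2+\tau^2),\qquad Q^2:=\sum_{k<n}h\,\mathbb E\Delta_k^2.$$
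We have $(\varepsilon^2+\tau^2)\mathbb E\|v_{k+1}\|^2\le\mathbb E\Delta_k^2+2Z_{k+1}$ and $(\varepsilon^2+\tau^2)/\eta^2=1-\beta+\beta h$. Therefore
$$Q\le C(\delta+\varepsilon+\tau),\qquad\frac Q\eta\le C\Gamma\sqrt{1-\beta+h},\qquad\sum_{k<n}h\,\mathbb E\|v_{k+1}\|^2\le C\Gamma^2.\tag{25}$$
For the unsketched scheme, the theorem now follows from (8).

**Step 2: the mean residual.** Let $g=\mathbb E_kr_k$. In the decomposition $r_k=(\beta J_kv_k-f_k)+J_kz_k$, the first term is determined by the past, and so is $g$. Polarizing the first identity in (23) gives
$$\mathbb E_k\langle S_kr_k,S_kg\rangle=\|g\|^2+\mathbb E_k\big\langle z_k,(S_kJ_k)^*S_kg-J_k^*g\big\rangle.$$
By the Cauchy–Schwarz inequality, (23) and (24),
$$\|\mathbb E_kr_k\|\le\Big(1+\frac K{\eta\sqrt s}\Big)(\mathbb E_k\Delta_k^2)^{1/2}.\tag{26}$$

**Step 3: fluctuations.** Set
$$\tilde v_k=\mathbb E_kv_{k+1},\qquad\xi_k=J_k(v_{k+1}-\tilde v_k),\qquad\tilde e_k=\Phi(\theta_k+h\tilde v_k)-u(t_{k+1}).$$
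The point $\theta_k+h\tilde v_k$ lies in $U$ by convexity. Taylor's formula gives $e_{k+1}=\tilde e_k+h\xi_k+R_k$, where
$$\mathbb E_k\xi_k=0,\qquad\mathbb E_k\|\xi_k\|^2\le\frac{K^2}{\eta^2}\mathbb E_k\Delta_k^2,\qquad\mathbb E_k\|R_k\|\le Kh^2\,\mathbb E_k\|v_{k+1}\|^2.$$
For $b>0$, the function $\mathcal N(e)=(b^2+\|e\|^2)^{1/2}$ is $1$-Lipschitz. Jensen's inequality gives
$$\mathbb E_k\mathcal N(e_{k+1})\le\mathcal N(\tilde e_k)+\frac{h^2}{2b}\mathbb E_k\|\xi_k\|^2+\mathbb E_k\|R_k\|.$$
Since $r(\theta_k,\tilde v_k)=\mathbb E_kr_k$, estimate (8) gives
$$\mathcal N(\tilde e_k)\le e^{\ell h}\Big(\mathcal N(e_k)+h\|\mathbb E_kr_k\|+\tfrac K2h^2\big(1+\mathbb E_k\|v_{k+1}\|^2\big)\Big).$$
Iterating these two inequalities and using (25) and (26), we obtain
$$\mathbb E\|e_n\|\le C\Big(\|e_0\|+Q+\frac Q{\eta\sqrt s}+\Gamma^2h+b+\frac{hQ^2}{b\eta^2}\Big).$$
The infimum over $b$ of the last two terms is $2\sqrt h\,Q/\eta$. Inserting (25) completes the proof. ∎

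### 6.3 Sharpness and comparison with Tikhonov regularization

**Proposition 6.3 (Sampling lower bound).** Let $T=1$, $h=1/N$ and $s\in\mathbb N$. There is a problem satisfying Assumption 6.1 and (23), with $K=1$, $\ell=\delta=0$, $v_0=0$ and $e_0=0$, for which sampling $s$ points per step always gives
$$\|e_N\|\ge\frac15\sqrt{\frac{1-\beta+h}s}.$$

*Proof.* Let $M=\min\{N,(1-\beta)^{-1}\}$ and $p=\lceil2sM\rceil\le3sM$. Take $\Theta=\mathbb R^p$, and let $H$ be $L^2$ of the uniform distribution on $\{1,\dots,p\}$. Let $\Phi(\theta)=\theta$, $\theta_0=0$ and $F\equiv w=p^{-1/2}(1,\dots,1)$.

The sketched problem separates by coordinates. Every velocity coordinate stays in $[0,p^{-1/2}]$, and the unsampled ones are multiplied by $\beta$. Hence
$$\langle v_{k+1},w\rangle_\Theta\le\beta\langle v_k,w\rangle_\Theta+s/p.$$
It follows that $\langle v_k,w\rangle_\Theta\le sM/p\le1/2$ for $k\le N$, and so $\langle\theta_N,w\rangle_\Theta\le1/2$. Since $u(1)=w$ and $\|w\|_\Theta=1$, the error in $H$ is at least $1/(2\sqrt p)$. Finally, $1/M\ge(1-\beta+h)/2$. ∎

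Take $\delta=0$, $v_0=0$, $e_0=0$, $T=1$, $K\ge2$ and $\varepsilon,\tau\le1$. The proof of Lemma 5.2 also applies when $\tau=0$, and the identity is an admissible sketch for its examples. Under Assumption 6.1, the worst-case error of the unsketched scheme therefore has order exactly $\varepsilon+\tau+h$. In particular, the regime $\varepsilon\asymp\tau\asymp h$, $\eta\asymp\sqrt h$ proposed in [10] is first-order accurate, with no coherence hypothesis on the computed velocities.

With sketching, the worst-case expected error has order exactly
$$\varepsilon+\tau+h+\sqrt{\frac{1-\beta+h}s}$$
whenever $s\le1/h$ or $\varepsilon\le\tau$. In the latter case $1-\beta\le h$.

Without inertia, $\beta=0$, and the worst-case error is at least of order $s^{-1/2}$ for every step size and every regularization. With $\varepsilon\le\tau\le\sqrt h$, DFI has error $O(\sqrt h)$ already for $s=1$. To reach a tolerance $\mathrm{tol}$ uniformly in the dimension, the total number of samples $s/h$ thus drops from order $\mathrm{tol}^{-3}$ to order $\mathrm{tol}^{-2}$.

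## 7 Conclusions

The relaxation defect and the augmented defect of DFI are controlled by the projection defect, the regularization parameter and the memory time $\tau^2/\varepsilon^2$. This yields a priori error bounds that hold for all step sizes and do not involve singular values.

When the vector field has a bounded lift to parameter space, the worst-case error has order $\varepsilon+h/(1-\beta)$ as long as this quantity is at most one. Uniform convergence then requires a short memory. When the lift is also Lipschitz, the order is $\varepsilon+\tau+h$. A long memory is then admissible, and it reduces the number of samples that a sketched scheme needs.
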